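# Pattern-matrix learning in nearly optimal time for adaptive Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the worst-case time needed to find the communicating class of an uncertain Markov decision process from one trajectory. Let there be $N$ states and $m$ state-action pairs, and suppose that each state of the class can be reached from any state in mean time at most $D$ by a suitable policy. We give an algorithm which knows only the state and action sets and which, with probability at least $1-\delta$, tries every pair of the class within $O(Dm\log^6(2Dm/\delta))$ steps. An example shows that order $Dm$ is necessary when the states have the same number $A\ge2$ of actions and $D\ge 2\log_2N+2$.

The same method applies to the average reward. For known rewards in $[0,1]$ and a known bound $H\ge1$ on the span of a solution of the optimality equation, it gives regret $O(\sqrt{HmT}\log^3(2T/\delta))$ at every horizon $T$, with no additional lower-order term.

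**Keywords:** adaptive Markov decision processes, pattern-matrix learning, covering time, regret, chaining.

## 1 Introduction and notation

Iki et al. [6] studied adaptive Markov decision processes (MDPs) whose state space consists of one communicating class and an absolutely transient class. Their policy discovers the communicating class with probability one, and this leads to nearly average-optimal policies. The discovery rests on random perturbation of the actions, and their lower bound on the chance of meeting a new state is exponentially small in $N$. For the limitations of such perturbation, see [1].

This paper asks how fast the pattern can be learned. For deterministic transitions, $O(Dm)$ steps suffice to reach an unknown goal (Koenig and Simmons [9], building on Korf [11]). For stochastic transitions, the closest results known to us are the following, where $\tilde O$ hides logarithmic factors.

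- Tarbouriech et al. [14] collect $B$ prescribed samples in an unknown communicating MDP in $\tilde O(DB+D^{3/2}Nm)$ steps.
- For one target state, the shortest path bounds of [15] contain a term of order $DNm$.
- Methods of Q-learning type, such as [8], avoid the factor $N$ in episodic models, at the price of higher powers of the horizon.

We prove the bound $O(DB)+\tilde O(Dm)$, without prior knowledge of $D$ (Theorem 3.2). In view of Theorem 4.1, randomness of the transitions therefore costs at most a logarithmic factor in the worst case.

The extra factor $N$ also occurs in regret bounds. The optimal leading term $\sqrt{HmT}$ has been attained with additional terms that dominate unless $T$ is large (cf. [4]). The smallest such term known to us is of order $HNm$, for known $H$ (Zamir, Zurek and Chen [17]). Zhang et al. [18] removed the corresponding term for finite-horizon models with a separate transition law at each stage, using the independence of the stages. Theorem 3.3 removes it for the average reward, when the rewards and $H$ are known. For the related problem of identifying a good policy from one trajectory, refer to [12, 16].

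The factor $N$ comes from applying an empirical transition law to a value function computed from the same data. We avoid it by three observations.

1. Our value functions increase in time, so their large increments have small supports.
2. Along the trajectory, the part of an increment at height $\eta$ has average variance of order $\eta$, rather than $\eta^2$.
3. A union bound over sparse functions then has the same small total cost at every height and every time scale.

Several ingredients are borrowed. The telescoping of increasing values goes back to [9, 11], and a bonus of order $1/n$ appears in [10]. Bounding a sum of variances through the optimality equation is standard (cf. [2]), and decomposing a value function into a reference and an increment is used in [19]. Dyadic chaining is classical. The new step is their combination in Theorem 3.1.

We now formulate the model. The state space is $S=\{1,\dots,N\}$, and $A(i)$ is the finite nonempty set of actions at $i$. Put
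$$K=\{(i,a): i\in S,\ a\in A(i)\},\qquad m=|K|\ge N .$$
The transition law $q=(q_{ij}(a))$ is unknown. For $x=(i,a)$ and $f:S\to\mathbb R$, write
$$q_xf=\sum_jq_{ij}(a)f(j),\qquad \operatorname{var}_xf=q_x(f^2)-(q_xf)^2,\qquad \|f\|_1=\sum_i|f(i)| .$$
The state and action at time $t$ are $X_t$ and $\Delta_t$, and $x_t=(X_t,\Delta_t)$. Policies may depend on the history and may be randomized. There are no resets.

Let $E(q)$ be the set of states that are accessible from every state. This set is closed under all actions. It equals $S$ if $q$ is communicating, and it is the communicating class if $q$ is regularly communicating in the sense of [6].

For $z\in E(q)$, let $h_z(i)$ be the least mean time to reach $z$ from $i$. It is finite, and (cf. [13])
$$h_z(z)=0,\qquad h_z(i)=1+\min_{a\in A(i)}q_{(i,a)}h_z\quad(i\ne z).\tag{1.1}$$
When $E(q)\neq\emptyset$, put
$$D(q)=\max\{1,\ h_z(i): i\in S,\ z\in E(q)\}.$$
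As in [6], a process started in $E(q)$ has *found the pattern* once its set of visited states equals $E(q)$.

Section 2 contains three lemmas. Section 3 gives the algorithm, the main estimate and its two consequences. The lower bound is proved in Section 4. Throughout, $C$ denotes an absolute constant which may change from line to line. We have not tried to optimize the constants or the powers of the logarithm.

## 2 Preliminary lemmas

Fix an integer $R\ge1$, a number $\delta\in(0,1)$, and $M=2^p\ge\max\{m,R,8\}$. Put
$$\kappa=1/M,\qquad L=\log(M/\delta)>2 .$$
Let $\eta_l=2^l\kappa$ for $l=0,\dots,\ell$, where $\ell$ is the largest integer with $\eta_\ell\le R$. Then
$$\ell+1\le 2p+1\le M,\qquad p+1\le2L,\qquad (p+1)(\ell+1)\le8L^2,\qquad \sum_l\eta_l\le2R.\tag{2.1}$$

Consider any policy and any initial state. We realize the process by independent variables $Y_{x,n}$ with law $q_x$: the $n$-th use of the pair $x$ leads to the state $Y_{x,n}$. Put
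$$\hat q_x^{\,n}f=\frac1n\sum_{s=1}^nf(Y_{x,s}).$$
Let $n_t(x)$ be the number of uses of $x$ before time $t$, and let $n_t=n_t(x_t)$. For $0\le t<M$ define
$$\xi_t(f)=f(X_{t+1})-q_{x_t}f,\qquad e_t(f)=\max_{n_t\le n\le M}\big|\hat q_{x_t}^{\,n}f-q_{x_t}f\big| .$$
When $n_t=0$, both $e_t(f)$ and $1/n_t$ are read as $0$. The map $\xi_t$ is linear and $e_t$ is a seminorm. For each $x$,
$$\sum_{t<M:\ x_t=x}\frac1{n_t}\le1+\log M\le2L.\tag{2.2}$$

We shall use the following consequence of $e^y\le1+y+y^2$ for $|y|\le1$:
$$\mathbb EY=0,\quad |\theta Y|\le1\quad\Longrightarrow\quad \mathbb Ee^{\theta Y}\le\exp(\theta^2\,\mathbb EY^2).\tag{2.3}$$

The first lemma is a deviation bound whose cost is proportional to the size of the support. For $f:S\to\mathbb R$, let $k(f)$ be the number of states at which $f\neq0$.

**Lemma 2.1.** *Let $0<\lambda\le1$. With probability at least $1-\delta/2$, the following holds for every $\eta\in\{\eta_0,\dots,\eta_\ell\}$, every $f:S\to\{0,\kappa,2\kappa,\dots,\eta\}$ and every interval $J\subset\{0,\dots,M-1\}$. Each of the three quantities*
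$$\Big|\sum_{t\in J}\xi_t(f)\Big|,\qquad\Big|\sum_{t\in J}\xi_t\big(f^2/(2\eta)\big)\Big|,\qquad\sum_{t\in J}e_t(f)$$
*is at most*
$$\frac\lambda\eta\sum_{t\in J}\operatorname{var}_{x_t}f+\frac{18\eta L}{\lambda}\Big(k(f)L+\sum_{t\in J}\frac1{n_t}\Big).\tag{2.4}$$

*Proof.* The case $f=0$ is trivial. Fix $\eta$ and $f$ with $k=k(f)\ge1$, and put $\theta=\lambda/\eta$.

Let $f'$ be $f$ or $f^2/(2\eta)$. It is a 1-Lipschitz function of $f$, so $\operatorname{var}_xf'\le\operatorname{var}_xf$. Applying (2.3) conditionally at each step, we see that
$$\exp\Big(\pm\theta\sum_{t\in J}\xi_t(f')-\theta^2\sum_{t\in J}\operatorname{var}_{x_t}f\Big)$$
has mean at most one. Hence, outside an event of probability $4M^2e^{-9kL}$, both choices of $f'$ and all $J$ satisfy
$$\Big|\sum_{t\in J}\xi_t(f')\Big|\le\theta\sum_{t\in J}\operatorname{var}_{x_t}f+\frac{9kL}{\theta}.$$

For the third quantity, put
$$Z_x=\Big(\max_{1\le n\le M}\big\{\theta n|\hat q_x^{\,n}f-q_xf|-\theta^2n\operatorname{var}_xf\big\}-3L\Big)^+ .$$
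By (2.3), $\mathbb Ee^{Z_x}\le1+2Me^{-3L}\le1+1/M$. The variables $Z_x$ are independent and $m\le M$, so $\mathbb E\exp(\sum_xZ_x)\le e$. Thus $\sum_xZ_x\le9kL$ outside an event of probability $e^{1-9kL}$.

Whenever $n_t\ge1$, the definition of $Z_x$ gives
$$e_t(f)\le\theta\operatorname{var}_{x_t}f+\frac{3L+Z_{x_t}}{\theta n_t}.$$
By (2.2), $\sum_tZ_{x_t}/n_t\le18kL^2$. This proves (2.4) for the fixed pair $(\eta,f)$.

The number of pairs $(\eta,f)$ with $k(f)=k$ is at most $(\ell+1)(NRM)^k\le M^{4k}$. The total exceptional probability is therefore at most
$$\sum_{k\ge1}M^{4k}\cdot5M^2\cdot\delta M^{-9k}\le\delta/2.\qquad\blacksquare$$

The next lemma will keep the computed values bounded.

**Lemma 2.2.** *Let $0<\varepsilon\le1/2$, $\beta=8RL/\varepsilon$ and $h:S\to[0,R]$. Put $\tilde h=h-\varepsilon h^2/(2R)$, so that $0\le\tilde h\le R$. With probability at least $1-\delta/(2N)$,*
$$\gamma-\frac\beta n+\hat q_x^{\,n}\tilde h\le\tilde h(i)\tag{2.5}$$
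*for all $x=(i,a)\in K$, all $1\le n\le M$ and all $\gamma$ with $\gamma+\varepsilon\le\min\{1,\ h(i)-q_xh\}$.*

*Proof.* Put $\theta=\varepsilon/(2R)$ and $\chi(y)=y-\theta y^2$. On $[0,R]$ we have $1-\varepsilon\le\chi'\le1$, and hence $\operatorname{var}_x\tilde h\le\operatorname{var}_xh$. Note that $\beta=4L/\theta$.

By (2.3), outside an event of probability $mMe^{-4L}\le\delta/(2N)$, all $x$ and $n$ satisfy
$$\hat q_x^{\,n}\tilde h-\frac\beta n\le q_x\tilde h+\theta\operatorname{var}_xh=\chi(q_xh).$$
For some $\rho\in[1-\varepsilon,1]$,
$$\tilde h(i)-\chi(q_xh)=\rho\,(h(i)-q_xh)\ge\rho(\gamma+\varepsilon)\ge\gamma,$$
where the last inequality uses $\gamma+\varepsilon\le1$. $\blacksquare$

We cut a nonnegative number into bands by the functions
$$\phi_l(y)=\min\{(y-\eta_l+\kappa)^+,\ \eta_l\},\qquad \Phi_l(y)=\frac1{\eta_l}\int_0^y\phi_l(u)\,du .$$

**Lemma 2.3.** *Let $w:S\to\{0,\kappa,\dots,R\}$, and put $f_l=\phi_l(w)$. Then:*

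(i) *$w=\sum_lf_l$, each $f_l$ takes values in $\{0,\kappa,\dots,\eta_l\}$, and $\eta_l\,k(f_l)\le\|w\|_1$.*

(ii) *$0\le\Phi_l(w)=f_l^2/(2\eta_l)+\sum_{l'>l}f_{l'}\le w$.*

(iii) *For every $x=(i,a)$,*
$$\frac{\operatorname{var}_xf_l}{2\eta_l}\le q_x\Phi_l(w)-\Phi_l(w(i))+|w(i)-q_xw| .\tag{2.6}$$

*Proof.* The intervals $[\eta_l-\kappa,\eta_{l+1}-\kappa]$, where $\eta_{\ell+1}=2\eta_\ell$, are consecutive and cover $[0,R]$. Also, $f_l(i)>0$ implies $w(i)\ge\eta_l$. This gives (i), and (ii) follows by integration.

Since $0\le\phi_l'\le1$ almost everywhere, for $y,y'\ge0$ we have
$$\Phi_l(y')-\Phi_l(y)-\Phi_l'(y)(y'-y)=\frac1{\eta_l}\int_y^{y'}\big(\phi_l(u)-\phi_l(y)\big)\,du\ \ge\ \frac{(\phi_l(y')-\phi_l(y))^2}{2\eta_l}.$$
Take $y=w(i)$ and $y'=w(j)$, and average over $j$ with the law $q_x$. A mean square about any point is at least the variance, and $0\le\Phi_l'\le1$. This gives (iii). $\blacksquare$

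## 3 Pattern-matrix learning algorithms

In addition to $R,M,\delta$, let there be given

- a cost $c:K\to[-2,1]$,
- a precision $\varepsilon\in(0,1/2]$,
- quotas $b:K\to\{1,2,\dots\}$, with $B=\sum_xb(x)$.

Put $\beta=8RL/\varepsilon$. One execution of the following scheme is called a *run*. Times and counts are measured from the beginning of the run.

**PLA$(c,b,\varepsilon,R,M,\delta)$**

1. Set $t=0$ and $V\equiv0$.
2. For $x\in K$ and $v:S\to\mathbb R$, define
$$Q_t(x,v)=\begin{cases}-\infty&\text{if }n_t(x)<b(x),\\[2pt] c(x)-\beta/n_t(x)+\hat q_x^{\,n_t(x)}v&\text{otherwise.}\end{cases}$$
3. While some state $i$ satisfies $V(i)+\kappa\le\min_aQ_t((i,a),V)$, increase $V(i)$ by $\kappa$. If a value exceeds $R$, end the run with an *overflow*. Otherwise denote the resulting function by $V_t$.
4. Choose $\Delta_t$ to minimize $Q_t((X_t,a),V_t)$ over $a$, and observe $X_{t+1}$.
5. Increase $t$ by one. End the run if $t=M$, and otherwise return to step 2.

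A run makes at most $NRM+1$ increments, so its computation is polynomial in $m$ and $M$. It takes at least one action, because $Q_0\equiv-\infty$.

Call a time $t$ *ordinary* if $n_t\ge b(x_t)$. At most $B$ times are not ordinary.

**Lemma 3.1.** *The functions $V_t$ take values in $\{0,\kappa,\dots,R\}$ and are nondecreasing in $t$. Moreover:*

(i) *If $t$ is ordinary, then*
$$V_t(X_t)-q_{x_t}V_t\ge c(x_t)-\beta/n_t-\kappa-e_t(V_t).$$

(ii) *If $t$ is ordinary and $V_{t'}$ is defined for some $t'\ge t$, then*
$$V_{t'}(X_t)-q_{x_t}V_{t'}\le\max\{V_t(X_t)-q_{x_t}V_t,\ 1+e_t(V_{t'})\}.$$

(iii) *Let $h:S\to[0,R]$, and suppose that the event of Lemma 2.2 occurs. Suppose that at time $t$ every state $i$ has a pair $x=(i,a)$ for which either $n_t(x)<b(x)$ or $c(x)+\varepsilon\le\min\{1,\ h(i)-q_xh\}$. Then there is no overflow at time $t$.*

*Proof.* The first statement is clear. Part (i) follows from the termination of step 3 and the choice in step 4.

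For (ii), suppose first that $V_{t'}(X_t)=V_t(X_t)$. Then the first bound holds, since $V_{t'}\ge V_t$. Otherwise, consider the last increment at the state $X_t$ up to time $t'$. It occurs at a time $s\in(t,t']$. The function $V$ just before this increment satisfies $V\le V_{t'}$. Hence
$$V_{t'}(X_t)\le Q_s(x_t,V)\le1+\hat q_{x_t}^{\,n_s(x_t)}V_{t'} .$$
Since $n_t\le n_s(x_t)\le M$, the second bound follows.

For (iii), note that the hypothesis also holds at every time $s\le t$. We show that each increment preserves $V\le\tilde h$. Suppose that $V(i)$ is increased at time $s$. Then all pairs at $i$ have met their quotas, so the second alternative holds for some $x=(i,a)$. By (2.5),
$$V(i)+\kappa\le Q_s(x,V)\le Q_s(x,\tilde h)\le\tilde h(i)\le R.\qquad\blacksquare$$

The following estimate is the main step. It makes no assumption on $q$.

**Theorem 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. For every $q$ and every initial state, with probability at least $1-\delta/2$,*
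$$\sum_{t<\tau}c(x_t)\le\varepsilon\tau+3RB+\frac{C_0\,RmL^6}{\varepsilon}\tag{3.1}$$
*for every $\tau$ not exceeding the number of actions taken in the run.*

*Proof.* Put $\lambda=\varepsilon/(5000L^2)$. If the run ends early, continue the process by any policy. We work on the event of Lemma 2.1 and fix $\tau\ge1$. The rest of the argument is deterministic. Since Lemma 2.1 holds for all $f$ and $J$ simultaneously, we may apply it to functions that depend on the whole run. Sums over $t$ range over $0\le t<\tau$ unless stated otherwise.

*Step 1: decomposition.* For $\nu=0,\dots,p$, a *window of order $\nu$* is a nonempty set of the form
$$\{s2^\nu,\dots,(s+1)2^\nu-1\}\cap\{0,\dots,\tau-1\},\qquad s=0,1,\dots$$
Let $t(\nu)$ be the **last** element of the window of order $\nu$ containing $t$, and put $U_t^\nu=V_{t(\nu)}$. Then $U_t^0=V_t$ and $U_t^p=V_{\tau-1}$. Each $U_t^\nu$ is nondecreasing in $t$.

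Define
$$w_t^\nu=U_t^{\nu+1}-U_t^\nu\ge0\quad(\nu<p),\qquad w_t^p=U_t^p .$$
Then
$$U_t^\nu=w_t^p-\sum_{\nu\le\nu'<p}w_t^{\nu'}.\tag{3.2}$$

The function $w_t^\nu$ is the same for all $t$ in a window $J$ of order $\nu$. We denote it by $w_J^\nu$. For fixed $\nu<p$, these functions are increments of $V$ over disjoint time intervals. For $\nu=p$ there is only one window. Hence, for every $\nu$,
$$\sum_J\|w_J^\nu\|_1\le NR\le mR.\tag{3.3}$$

Put $f^\nu_{J,l}=\phi_l(w_J^\nu)$, and define
$$G=\sum_{\nu,l}\ \sum_{J\text{ of order }\nu}\ \sum_{t\in J}\frac{\operatorname{var}_{x_t}f_{J,l}^\nu}{\eta_l},\qquad \mathcal E=\lambda G+\frac{300\,RmL^4}{\lambda}.$$

Sum the bounds (2.4) for $(\eta_l,f^\nu_{J,l},J)$ over all $\nu$, $l$ and $J$. By Lemma 2.3(i), (3.3), (2.1) and (2.2), the result is at most
$$\lambda G+\frac{18L}\lambda\big(8L^2\cdot mR\cdot L+2L\cdot2R\cdot2mL\big)\le\mathcal E .$$
Together with (3.2) and Lemma 2.3(i), (ii), this gives, for all $\nu$ and $l$,
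$$\Big|\sum_t\xi_t(U_t^\nu)\Big|\le\mathcal E,\qquad\sum_te_t(U_t^\nu)\le\mathcal E,\qquad\Big|\sum_t\xi_t\big(\Phi_l(w_t^\nu)\big)\Big|\le\mathcal E.\tag{3.4}$$
It remains to bound the cost in terms of $\mathcal E$, and then to bound $\mathcal E$.

*Step 2: the current values.* Put $d_t^\nu=U_t^\nu(X_t)-q_{x_t}U_t^\nu$. Omitting the superscript on $U$, we have
$$\sum_td_t^\nu=\Big[U_0(X_0)+\sum_{t=1}^{\tau-1}(U_t-U_{t-1})(X_t)\Big]-U_{\tau-1}(X_\tau)+\sum_t\xi_t(U_t).$$
By monotonicity, the bracket lies between $0$ and $\|U_{\tau-1}\|_1\le mR$. Since $mR\le\mathcal E$, we obtain
$$\Big|\sum_td_t^\nu\Big|\le2\mathcal E.\tag{3.5}$$

Let $\rho_t=\beta/n_t+\kappa+e_t(V_t)$ at ordinary times, and let $\rho_t=2R$ at the other times. By Lemma 3.1(i) and $|d_t^0|\le R$,
$$d_t^0\ge c(x_t)-\rho_t .$$
By (2.2), $\sum_t(\beta/n_t+\kappa)\le16RmL^2/\varepsilon+1\le\mathcal E$. So (3.4) gives $\sum_t\rho_t\le2\mathcal E+2RB$. Consequently,
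$$\sum_tc(x_t)\le4\mathcal E+2RB.\tag{3.6}$$
Since $c\ge-2$, we also have $(d_t^0)^-\le2+\rho_t$. Hence
$$\sum_t|d_t^0|=\sum_td_t^0+2\sum_t(d_t^0)^-\le4\tau+6\mathcal E+4RB.\tag{3.7}$$

*Step 3: the later values.* Because $t(\nu)\ge t$, Lemma 3.1(ii) gives
$$(d_t^\nu)^+\le|d_t^0|+1+e_t(U_t^\nu)$$
at ordinary times. At the other times, $(d_t^\nu)^+\le R$. By (3.4) and (3.7),
$$\sum_t(d_t^\nu)^+\le5\tau+7\mathcal E+5RB .$$
Using (3.5), we obtain
$$\sum_t|d_t^\nu|=2\sum_t(d_t^\nu)^+-\sum_td_t^\nu\le10\tau+16\mathcal E+10RB.\tag{3.8}$$

*Step 4: the variances.* Fix $\nu$ and $l$. Apply (2.6) with $w=w_t^\nu$ and $x=x_t$, and sum over $t$.

Within one window $J$, put $F=\Phi_l(w_J^\nu)$. Since $0\le F\le w_J^\nu$,
$$\sum_{t\in J}\big(q_{x_t}F-F(X_t)\big)=F(X_{\max J+1})-F(X_{\min J})-\sum_{t\in J}\xi_t(F)\le\|w_J^\nu\|_1-\sum_{t\in J}\xi_t(F).$$
By (3.3) and (3.4), the sum of these terms over $J$ is at most $mR+\mathcal E\le2\mathcal E$.

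The last term of (2.6) equals $|d_t^{\nu+1}-d_t^\nu|$ if $\nu<p$, and $|d_t^p|$ if $\nu=p$. By (3.8), its sum over $t$ is at most $20\tau+32\mathcal E+20RB$. Therefore
$$\sum_J\sum_{t\in J}\frac{\operatorname{var}_{x_t}f_{J,l}^\nu}{\eta_l}\le68(\tau+\mathcal E+RB).$$
There are at most $8L^2$ pairs $(\nu,l)$, so
$$G\le544L^2(\tau+\mathcal E+RB).$$

*Step 5: conclusion.* By the choice of $\lambda$,
$$\mathcal E\le\frac\varepsilon9(\tau+\mathcal E+RB)+\frac{C\,RmL^6}{\varepsilon}.$$
The quantity $\mathcal E$ is finite and $\varepsilon\le1/2$. Hence
$$\mathcal E\le\frac\varepsilon8(\tau+RB)+\frac{C\,RmL^6}{\varepsilon}.$$
Substitution in (3.6) proves (3.1). $\blacksquare$

We first apply the estimate to the learning of the pattern. For $R=1,2,4,\dots$, let $M_R$ be the least power of two $M\ge8$ such that
$$M>12RB+16C_0Rm\log^6(M/\delta).$$
Since $m\le B$,
$$M_R\le CR\big(B+m\log^6(2RB/\delta)\big).\tag{3.9}$$
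Let $\pi^{b,\delta}$ be the policy that executes PLA$(1/2,b,1/4,R,M_R,\delta)$ successively for $R=1,2,4,\dots$. It uses no information about $q$.

**Theorem 3.2.** *Suppose that $E(q)\neq\emptyset$, and put $D=D(q)$. Under $\pi^{b,\delta}$, from any initial state and with probability at least $1-\delta$, every pair $x=(i,a)$ with $i\in E(q)$ is used at least $b(x)$ times within*
$$C\,D\big(B+m\log^6(2DB/\delta)\big)\tag{3.10}$$
*steps. In particular, if $b\equiv1$ and $X_0\in E(q)$, then with probability at least $1-\delta$ the pattern is found within $CDm\log^6(2Dm/\delta)$ steps.*

*Proof.* Consider the run with $D\le R<2D$, conditionally on the history before it. With probability at least $1-\delta$, the conclusion of Theorem 3.1 holds and the event of Lemma 2.2 occurs for every $h_z$ with $z\in E(q)$.

Let $\tau$ be the number of actions in this run. With $c\equiv1/2$ and $\varepsilon=1/4$, inequality (3.1) gives
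$$\tau\le12RB+16C_0RmL^6<M_R .$$
So the run ends with an overflow at time $\tau$.

Suppose that a pair at some $z\in E(q)$ has not met its quota at that time. By (1.1), every state $i\neq z$ has a pair $x$ with
$$h_z(i)-q_xh_z=1\ge c(x)+\varepsilon .$$
Lemma 3.1(iii) then excludes the overflow, which is a contradiction. Hence all quotas in $E(q)$ have been met.

Summing (3.9) over this run and the earlier ones gives (3.10). The last assertion follows because $E(q)$ is closed. $\blacksquare$

We next turn to the average reward. Let $r:K\to[0,1]$ be known, and consider the following condition for an integer $H\ge1$.

**Condition $(*)_H$.** There are a constant $g$ and a function $v:S\to[0,H]$ such that
$$g+v(i)=\max_{a\in A(i)}\{r(i,a)+q_{(i,a)}v\}\qquad(i\in S).$$

Under this condition, $g\in[0,1]$ is the optimal average reward from every state. Every communicating or regularly communicating $q$ satisfies it for some $H$ [13]. For communicating $q$, any integer $H\ge D(q)$ will do [3, 7].

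**Theorem 3.3.** *Given $r$, $H$, a horizon $T\geq1$ and $\delta\in(0,1)$, there is a policy with the following property. For every $q$ satisfying $(*)_H$ and every initial state, with probability at least $1-\delta$,*
$$\sum_{s<t}\big(g-r(x_s)\big)\le C\sqrt{HmT}\,\log^3(2T/\delta)\qquad\text{for all }t\le T.\tag{3.11}$$

*Proof.* We may assume $T\ge Hm$, since otherwise the left side is at most $T\le\sqrt{HmT}$.

Let $M$ be the least power of two with $M\ge\max\{T,8\}$. All runs use $R=H$, $b\equiv1$, this $M$, and the confidence parameter $\delta/T$. Thus $L=\log(MT/\delta)$. Put
$$\Gamma=\lceil2C_0HmL^6\rceil,\qquad\varepsilon_k=2^{-k},\qquad T_k=4^{k+1}\Gamma .$$

The policy keeps a number $u$, initially $1$, and proceeds in phases $k=1,2,\dots$. In phase $k$ it starts a run with precision $\varepsilon_k$ and cost
$$c(x)=u-2\varepsilon_k-r(x)\in[-2,1].$$

- If the run overflows before taking $T_k$ actions, replace $u$ by $(u-\varepsilon_k)^+$ and start a new run in the same phase.
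- If the run takes $T_k$ actions, end it and pass to phase $k+1$.

At most $T$ runs start before time $T$. So, with probability at least $1-\delta$, each of them satisfies Theorem 3.1 and Lemma 2.2 for $h=H-v$. We work on this event.

At each state $i$, a maximizing pair $x$ in $(*)_H$ satisfies
$$h(i)-q_xh=g-r(x)\le1 .$$
By Lemma 3.1(iii), there is no overflow when $u-\varepsilon_k\le g$. Hence $u\ge g$ throughout, and each overflow lowers $u$ by exactly $\varepsilon_k$.

Put $y=u-g\ge0$. By (3.1), the first $\tau$ steps of a run in phase $k$ contribute at most
$$(3\varepsilon_k-y)\tau+\Gamma/\varepsilon_k\tag{3.12}$$
to the left side of (3.11).

Let $y_{k-1}$ be the value of $y$ at the beginning of phase $k$, so that $y_0\le1$. We add up (3.12) over this phase.

- The phase has at most $y_{k-1}/\varepsilon_k+1$ runs. The terms $\Gamma/\varepsilon_k$ therefore total at most $y_{k-1}T_{k-1}+2^k\Gamma$.
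- The factor $3\varepsilon_k-y$ is positive in at most three runs. In each of them the first term is at most $3\varepsilon_kT_k=12\cdot2^k\Gamma$.
- If the phase is completed, the first term for its last run is $12\cdot2^k\Gamma-y_kT_k$.

Thus a completed phase contributes at most
$$y_{k-1}T_{k-1}-y_kT_k+49\cdot2^k\Gamma .$$
An unfinished phase satisfies the same bound without the term $-y_kT_k$.

Let $k^*$ be the phase containing step $t-1$. Summing over the phases, we bound the left side of (3.11) by
$$T_0+98\cdot2^{k^*}\Gamma\le100\cdot2^{k^*}\Gamma .$$
If $k^*\ge2$, then $T\ge T_{k^*-1}=4^{k^*}\Gamma$, and this bound is at most $100\sqrt{\Gamma T}$. If $k^*=1$, the left side is at most $\min\{T,200\Gamma\}\le\sqrt{200\,\Gamma T}$. Since $L\le C\log(2T/\delta)$, we obtain (3.11). $\blacksquare$

Apply Theorem 3.3 on successive blocks of length $2^n$, $n\ge1$, with $\delta=2^{-n}$. This gives one policy whose expected regret is $O(\sqrt{HmT}\log^3(2T))$ for every $T$. That policy is adaptively optimal for the class defined by $(*)_H$, and its mean loss per step is at most $\varepsilon$ after $\tilde O(Hm/\varepsilon^2)$ steps.

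For comparison, consider communicating MDPs of diameter $D$ with $N\ge10$ states and $A\ge10$ actions, where $D\ge20\log_AN$. Jaksch, Ortner and Auer [7] prove a worst-case lower bound of order $\sqrt{DmT}$ on the expected regret for all $T\ge Dm$. With $H=\lceil D\rceil$, Theorem 3.3 matches it up to logarithmic factors on this whole range of $T$.

## 4 An example

In this section we show that the order $Dm$ in Theorem 3.2 cannot be reduced. The construction is of the type used in [5, 7].

**Theorem 4.1.** *Let $N\ge3$, and let every state have $A\ge2$ actions, so that $m=NA$. Put $d=\lfloor\log_2(N-1)\rfloor$ and let $D\ge2(d+1)$. For every policy there is a communicating $q$ with $D(q)\le D$ for which the following holds. Starting from state $1$, with probability at least $1/2$, the pattern is not found within $Dm/24$ steps.*

*Proof.* Arrange the states $1,\dots,N-1$ as a binary tree with root $1$, in which the children of $i$ are those of $2i$ and $2i+1$ that do not exceed $N-1$. There are at least $N/3$ leaves, and each has depth $d-1$ or $d$.

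At an inner node, the actions lead deterministically to its children, and each child is served by some action. At a leaf and at state $N$, all actions lead to the root. Call this law $q^0$.

For a pair $x$ at a leaf, define $q^x$ by changing only that pair. It now leads to state $N$ with probability
$$\alpha=2(d+1)/D,$$
and to the root otherwise.

Under $q^x$, the root can be reached from any state in at most $d+1$ steps, by avoiding $x$. Every node of the tree can then be reached in at most $2d+1\le D$ steps. State $N$ can be reached in mean time at most $(d+1)(1+1/\alpha)\le D$. So $q^x$ is communicating and $D(q^x)\le D$.

Fix a policy and an integer $t$. Couple the processes under $q^x$ and $q^0$ so that they agree until the first one enters $N$. Then
$$P_{q^x}(N\text{ is visited by time }t)\le\alpha\,\mathbb E_{q^0}[n_t(x)].$$
Under $q^0$, at most $t/d$ of the first $t$ actions are taken at leaves. There are at least $m/3$ pairs at leaves. Hence, for some such pair $x$, the right side is at most
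$$\frac{3\alpha t}{dm}\le\frac{12\,t}{Dm}.$$
Taking $t=\lfloor Dm/24\rfloor$ completes the proof. $\blacksquare$

In this range of parameters, Theorems 3.2 and 4.1 place the minimax time for finding the pattern with probability $3/4$ between $Dm/24$ and $CDm\log^6(2Dm)$.
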